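# The Exchange Rate between Confidence and Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much confidence must be given up to make an estimator robust to adversarial corruption at unchanged accuracy. Our only assumption is that a real parameter can be estimated from $n$ clean i.i.d. observations with failure probability $\delta$. We characterize the smallest failure probability that this guarantees from $N$ observations of which $k$ are corrupted. There are two phases, separated at $2k=(1-\delta^{1/n})(N-n)$. Above this threshold the answer is $\delta\binom N{2k}/\binom{N-n}{2k}$, capped at one, up to a factor $O(\sqrt{k+1})$. Below it the answer is a binomial probability, to leading order in the exponent. In particular, the factor of four per corrupted sample in the analysis of Catoni's M-estimator is available in every problem once the sample is doubled, and is then optimal. We also find the exact tolerable fraction of corruption, its dependence on accuracy for vector parameters, and the cost of not knowing $k$.

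## 1. Introduction

Estimators for unreliable data are expected to meet two requirements. They should fail with very small probability, even under heavy tails, and they should withstand an adversary who rewrites part of the sample. These requirements are usually verified separately for each model, yet the resulting bounds look alike: the number of corrupted samples appears wherever $\log(1/\delta)$ does. We first recall an especially clean instance, and then what is known in general.

### 1.1. Catoni's Estimator

Bhatt et al. (2022) study the estimator of Catoni (2012) under a bounded $(1+\varepsilon)$th moment, using an influence function bounded by $A_\varepsilon$. Their Theorem 4.1 depends on the corruption fraction $\eta=k/n$ and on $\delta$ only through

$$2A_\varepsilon\eta+\frac{\log(2/\delta)}{n}.$$

Thus, at a given accuracy, each corrupted sample multiplies the guaranteed failure probability by $e^{2A_\varepsilon}$. This factor is $4$ for finite variance and diverges as $\varepsilon\downarrow0$.

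Their proof uses the additive form of the estimating equation, but the conclusion makes sense for any problem. This leads to our question: *can confidence always be exchanged for robustness, and what is the best rate that holds in every problem?*

### 1.2. General Problems

Three methods apply to an arbitrary estimator that uses $n$ observations.

(i) The *median of disjoint blocks* tolerates a corruption fraction below $1/(2n)$.

(ii) A *vote over random subsamples* is certified for a fraction at most $(\log 2)/n$ (Jia et al., 2021). Neither this limit nor the previous one grows as $\delta\downarrow0$.

(iii) *Covering designs* do benefit from a small $\delta$. Steinke and Steinke (2026), extending Linder et al. (2025), use them to make black-box statistics differentially private. Their lower bounds concern the number of calls to the black box, and do not limit a statistician who knows the model.

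### 1.3. Main Results

1. We find the exchange law for real parameters (Theorems 3.1, 3.3 and 4.2). The lower bound applies to all estimators. It shows that subsampling is statistically optimal under heavy corruption. Under light corruption the subsampling bound has the wrong exponent, and we construct an estimator with the right one.

2. With unlimited data, the tolerable corruption fraction is exactly $\frac12\big(1-(2\delta)^{1/n}\big)$ (Theorem 4.4). For vectors of arbitrary dimension, if the error may grow by a factor $s>1$, the tolerance is asymptotically $\log(1/\delta)/(hn)$ with $h=\lceil s^2/(s^2-1)\rceil$ (Theorem 5.3).

3. If only a bound $\bar k\ge k$ is known, the same law holds with $2k$ replaced by $k+\bar k$ (Theorem 6.1).

### 1.4. Other Related Work

Cherapanamjeri and Lee (2024) prove the reverse implication, from robustness to high confidence, for general problems. They also exhibit mean estimators for which any black-box reduction in our direction must remove almost all outliers. Our procedures search over all possible sets of outliers, which is consistent with their result.

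For the mean, Lugosi and Mendelson (2021) and Hopkins et al. (2020) meet both requirements with one estimator. Sharp constants are studied by Lee and Valiant (2022), Gupta et al. (2024), and van Parys and Zwart (2026). These results concern particular models, whereas ours describe the worst case over all models.

## 2. Contamination Model

A *problem* is a family $\mathcal P$ of distributions on a measurable space, together with a closed interval $G_P\subset\mathbb R$ of acceptable answers for each $P\in\mathcal P$. The length of $G_P$ may depend on $P$, for instance through an unknown variance.

Let $X_1,\dots,X_N$ be i.i.d. from $P$. An adversary who knows $P$ and the sample returns $\tilde X_1,\dots,\tilde X_N$, differing from the sample in at most $k$ places. For a possibly randomized estimator $\widehat\mu$, put

$$\mathrm{err}_k(\widehat\mu)=\sup_{P\in\mathcal P}\ \sup_{\text{adversaries}}\mathbb P\{\widehat\mu(\tilde X)\notin G_P\}.$$

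The problem is *$(n,\delta)$-solvable* if some estimator $T$ on $n$ observations has $\mathrm{err}_0(T)\le\delta$. We study

$$\mathcal E(n,\delta;N,k)=\sup_{(n,\delta)\text{-solvable problems}}\ \inf_{\widehat\mu}\ \mathrm{err}_k(\widehat\mu),$$

where $\widehat\mu$ uses $N$ observations. In upper bounds we may treat $T$ as deterministic: append an independent seed to each observation, and let $T$ use the seed of its first argument.

Throughout, $0<\delta<1$, $L=\log(1/\delta)$ and $t=1-\delta^{1/n}$. For integers $0\le K\le N-n$, define

$$\Phi(K)=\min_{n\le m\le N-K}\ \delta^{m/n}\frac{\binom NK}{\binom{N-m}K}.\tag{1}$$

The ratio of binomial coefficients also equals $\binom Nm/\binom{N-K}m$, so $\Phi$ is non-decreasing. Increasing $m$ by one multiplies the objective by $(1-t)(N-m)/(N-m-K)$. Hence the minimum is attained at

$$m_K=\max\{n,\ N-\lfloor K/t\rfloor\}.\tag{2}$$

We call the corruption *heavy* if $2k\ge t(N-n)$, which means $m_{2k}=n$, and *light* otherwise.

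## 3. Robust Estimator for Heavy Corruption

We run $T$ on all subsamples and retain each set of answers that is nearly unanimous after some $k$ observations are discarded. The parameter $h$ below equals $2$ until Section 5.

**Algorithm 1.** Input: $T$, $n$, $k$, $h$, and a sample of size $N\ge n+hk$.

1. Compute $T(\tilde X_S)$ for every $n$-subset $S\subset[N]$. Let $\mathcal Y$ be the set of these values.
2. Call $Y\subset\mathcal Y$ *plausible* if, for some $R\subset[N]$ with $|R|\le k$,
$$\#\{S: S\cap R=\emptyset,\ T(\tilde X_S)\notin Y\}<\frac1h\binom{N-hk}{n}.$$
3. Output $\widehat\mu=\max\{\min Y: Y\text{ is plausible}\}$.

**Theorem 3.1.** *Let $\mathrm{err}_0(T)\le\delta$ and $N\ge n+2k$. Algorithm 1 satisfies*

$$\mathrm{err}_k(\widehat\mu)\le2\delta\,\binom N{2k}\Big/\binom{N-n}{2k}.\tag{3}$$

*Under heavy corruption the right side equals $2\Phi(2k)$.*

The algorithm needs no knowledge of $\mathcal P$, $G_P$ or $\delta$. Bounding each factor of the binomial ratio by $(N-2k)/(N-n-2k)$ gives a constant exchange rate.

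**Corollary 3.2.** *If $\gamma>0$ and $N\ge(1+\gamma)n+2k$, then $\mathrm{err}_k(\widehat\mu)\le2(1+1/\gamma)^{2k}\delta$. In particular, $2n+2k$ observations give failure probability at most $2\cdot4^k\delta$.*

### 3.1. Minimax Lower Bound

**Theorem 3.3.** *For all $N\ge n+2k$,*

$$\mathcal E(n,\delta;N,k)\ge\min\Big\{\frac1{16},\ \frac{\Phi(2k)}{48\sqrt{2k+1}}\Big\}.$$

The hard problem is to decide whether one of many Bernoulli coordinates has mean zero. The adversary attacks a coordinate that happens to have been seen only $2k$ times. Under light corruption a single coordinate suffices for the bound. Under heavy corruption the construction generally uses many coordinates, each observed more often.

### 3.2. Comparison with Steinke and Steinke (2026)

Their estimator multiplies the failure probability by the size of a covering design. For $K$ discarded observations, this is $\binom NK/\binom{N-n}K$ up to a logarithmic factor. Their idea therefore gives (3) up to that factor, and we claim no novelty for the form of (3). What is new is that no method can substantially improve it under heavy corruption, and that it can be improved exponentially under light corruption.

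## 4. Robust Estimator for Light Corruption

The bound (3) never falls below $\delta$, however large $N$ is. We therefore first turn $T$ into an estimator on $m>n$ observations. A median over disjoint blocks guarantees only about $\delta^{m/(2n)}$ for large $m/n$, whereas (1) calls for $\delta^{m/n}$. Overlapping subsamples supply the missing factor of two. Put

$$\xi=\xi(n,L)=\frac{\log L}{L}+\frac1n.$$

**Proposition 4.1.** *There is an absolute constant $C$ with the following property. If $L\ge3$ and $m\ge n$, every $(n,\delta)$-solvable problem has an estimator on $m$ observations with $\mathrm{err}_0\le\delta^{(m/n)(1-C\xi)}$.*

Some correction is necessary. Testing Bernoulli$(\delta)$ against Bernoulli$(1-\delta)$ is $(1,\delta)$-solvable, yet for even $m$ every test has error at least $\frac12(\delta(1-\delta))^{m/2}$.

Applying Theorem 3.1 to the estimator of Proposition 4.1 with $m=m_{2k}$ gives the next result.

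**Theorem 4.2.** *If $L\ge3$ and $N\ge n+2k$, then*

$$\mathcal E(n,\delta;N,k)\le2\,\Phi(2k)\,\delta^{-C\xi N/n}.$$

Under light corruption, (6) in the appendix shows that $\Phi(2k)$ is within a factor $6\sqrt{2k+1}$ of $\mathbb P\{\mathrm{Bin}(N,t)=2k\}$.

### 4.1. The Exchange Law

**Corollary 4.3.** *Suppose that $L\to\infty$, $L/n\to0$, $N/n\to\rho\in(1,\infty)$ and $2k/L\to\kappa\in(0,\infty)$. Then $\mathcal E(n,\delta;N,k)=\delta^{J(\rho,\kappa)+o(1)}$, where*

$$J(\rho,\kappa)=\begin{cases}\rho-\kappa-\kappa\log(\rho/\kappa),&\kappa\le\rho-1,\\[2pt] \max\big\{0,\ 1-\kappa\log\frac{\rho}{\rho-1}\big\},&\kappa\ge\rho-1.\end{cases}$$

For example, $J(3,1)\approx0.90$, while (3) gives only the exponent $0.59$.

For $\rho=2$ and $1\le\kappa\le1/\log2$, the law reads $\mathcal E=4^k\delta^{1+o(1)}$. The factor of four in Bhatt et al. (2022) is thus exactly the universal rate for a doubled sample, and at that sample size it is available for every $\varepsilon$. As $\rho\downarrow1$ the universal rate diverges. The advantage of Catoni's estimator is that it achieves a finite rate without additional observations.

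### 4.2. Corruption Tolerance

**Theorem 4.4.** *Fix $n$ and $\delta<1/2$, and let*

$$\Lambda(n,\delta)=\tfrac12\big(1-(2\delta)^{1/n}\big).$$

*As $N\to\infty$, the quantity $\mathcal E(n,\delta;N,\lfloor\eta N\rfloor)$ tends to zero if $\eta<\Lambda(n,\delta)$, and is at least $1/2-o(1)$ if $\eta>\Lambda(n,\delta)$.*

Table 1 compares this with the fraction $1-(1/2+\delta)^{1/n}$ certified by Jia et al. (2021, Corollary 1) when the vote shares are $1-\delta$ and $\delta$.

| $\delta$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
|---|---|---|---|---|
| Subsample vote | 0.67% | 0.69% | 0.69% | 0.69% |
| $\Lambda(n,\delta)$ | **1.9%** | **4.1%** | **8.1%** | **15.2%** |

*Table 1.* Tolerated corruption for $n=100$.

## 5. Application: Vector Parameters and Sharp Constants

Now let $G_P$ be a closed Euclidean ball $B(\theta_P,r_P)\subset\mathbb R^D$, and put $s_h=\sqrt{h/(h-1)}$ for integers $h\ge2$. Replace the last step of Algorithm 1 by the following rule: output the point of least norm that lies in $B(c,s_hr)$ for every ball $B(c,r)$ containing a plausible set.

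**Theorem 5.1.** *Such a point exists. If $\mathrm{err}_0(T)\le\delta$ and $N\ge n+hk$, then, in every dimension and under $k$ corruptions,*

$$\mathbb P\{\|\widehat\mu-\theta_P\|>s_hr_P\}\le h\delta\,\binom N{hk}\Big/\binom{N-n}{hk}.$$

**Corollary 5.2.** *If $k+1=o(\min\{n,L\})$, then $(1+o(1))n$ observations with $k$ corruptions give error at most $(1+o(1))r_P$, with failure probability at most $\delta^{1-o(1)}$.*

Hence a bound proportional to $(L/n)^a$ keeps its leading constant under $o(L)$ corruptions when $1\ll L\le n$. This covers the estimators of Lee and Valiant (2022) and Gupta et al. (2024) without reopening their proofs.

The factors $s_h$ are optimal. For $s>1$, call $\eta$ *$s$-tolerable* if, in every dimension, every $(n,\delta)$-solvable problem of this kind admits error $sr_P$ under $\lfloor\eta N\rfloor$ corruptions, with worst-case failure probability tending to zero as $N\to\infty$. Let $\Lambda_s(n,\delta)$ be the supremum of these $\eta$.

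**Theorem 5.3.** *Fix $s>1$. As $L\to\infty$ and $L/n\to0$,*

$$\Lambda_s(n,\delta)=\frac{1+o(1)}{\lceil s^2/(s^2-1)\rceil}\cdot\frac{\log(1/\delta)}n.$$

The leading constant is a step function of $s$, with jumps at $\sqrt2,\sqrt{3/2},\sqrt{4/3},\dots$

## 6. Generalization to Unknown $k$

We return to real parameters and suppose that only a bound $\bar k\ge k$ is known. Jain et al. (2022) and Bhatt et al. (2022) adapt the *accuracy* to the true corruption level. Here accuracy is fixed, and we adapt the *confidence*.

**Theorem 6.1.** *Let $N\ge n+2\bar k$.*

*(a) If $L\ge3$, every $(n,\delta)$-solvable problem has a single estimator such that, for all $0\le k\le\bar k$,*

$$\mathrm{err}_k(\widehat\mu)\le2(\bar k+1)\,\Phi(k+\bar k)\,\delta^{-C\xi N/n}.$$

*(b) For each $0\le k\le\bar k$ there is an $(n,\delta)$-solvable problem in which $\mathrm{err}_{\bar k}(\widehat\mu)\le1/2$ implies*

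$$\mathrm{err}_k(\widehat\mu)\ge\min\Big\{\frac1{16},\ \frac{\Phi(k+\bar k)}{48\sqrt{k+\bar k+1}}\Big\}.$$

This explains the quantity $2k$ in the earlier results. One $k$ pays for the corruptions that occur, and the other for those the estimator must be prepared for. The second cost is incurred even on clean data.

## 7. Conclusion

Confidence can be exchanged for robustness in every i.i.d. problem with a real parameter, and (1) describes the best universal terms. The bounds agree up to $O(\sqrt{k+1})$ under heavy corruption, and to leading exponential order in the regime of Corollary 4.3. For vectors we determined the tolerance, but not the whole exponent. The estimators use exhaustive search, so the results concern statistical cost only.

## A. Proofs of Main Results

### A.1. Proof of Theorem 3.1

We allow any $h\ge2$ for later use. The set $\mathcal Y$ itself is plausible.

*Any $h$ plausible sets, not necessarily distinct, have a common point.* Let $R_1,\dots,R_h$ witness the plausibility of $Y_1,\dots,Y_h$. At least $\binom{N-hk}n$ sets $S$ avoid all the $R_i$. For each $i$, fewer than $\frac1h\binom{N-hk}n$ of these have $T(\tilde X_S)\notin Y_i$. Some $S$ therefore has its value in every $Y_i$.

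Let $W=\#\{S:T(X_S)\notin G_P\}$, computed on the clean sample. Taking $R$ to be the corrupted indices shows that $\mathcal Y\cap G_P$ is plausible unless

$$W\ge\frac1h\binom{N-hk}n.\tag{4}$$

Since $\mathbb EW\le\delta\binom Nn$, Markov's inequality bounds the probability of (4) by

$$h\delta\binom Nn\Big/\binom{N-hk}n=h\delta\binom N{hk}\Big/\binom{N-n}{hk}.\tag{5}$$

For $h=2$, pairwise intersection gives $\min Y\le\widehat\mu\le\max Y$ for every plausible $Y$. As $G_P$ is an interval, $\widehat\mu\in G_P$ unless (4) holds. ∎

### A.2. Proof of Theorems 3.3 and 6.1(b)

Theorem 3.3 follows from Theorem 6.1(b) with $\bar k=k$, so we prove the latter.

*Parameters.* Put $K=k+\bar k$, $m=m_K$, $j=N-m$ and $w=\max\{t,K/(j+1)\}\in(0,1)$. By (2), we have $wj\le K\le w(j+1)$, and either $m=n$ or $w=t$.

Thus $K$ is a mode of $\mathrm{Bin}(j,w)$, whose variance is at most $K$. Chebyshev's inequality places mass at least $3/4$ on at most $4\sqrt K+1$ integers. So the mode has probability at least $1/(6\sqrt{K+1})$. Moreover,

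$$b:=\mathbb P\{\mathrm{Bin}(N,w)=K\}=(1-w)^m\frac{\binom NK}{\binom jK}\,\mathbb P\{\mathrm{Bin}(j,w)=K\}.\tag{6}$$

Let $V_0=\lfloor\delta(1-w)^{-n}\rfloor$, which is at least $1$ because $w\ge t$. Then

$$V_0(1-w)^m\ge\tfrac12\delta(1-w)^{m-n}=\tfrac12\delta^{m/n}.$$

For $V=\min\{V_0,\lfloor1/(4b)\rfloor+1\}$ we obtain

$$(V-1)b\le\frac14,\qquad Vb\ge\min\Big\{\frac14,\frac{\Phi(K)}{12\sqrt{K+1}}\Big\}.\tag{7}$$

*The problem.* Observations lie in $\{0,1\}^V$ and form the rows of an array. Under $P_0$ the coordinates are independent Bernoulli$(w)$. For $v\in[V]$, the law $P_v$ is the same except that coordinate $v$ is zero. Set $G_{P_0}=\{0\}$ and $G_{P_v}=\{1\}$.

Consider the estimator on $n$ rows that outputs $1$ if some column vanishes, and $0$ otherwise. It never fails under $P_v$, and fails under $P_0$ with probability at most $V(1-w)^n\le\delta$. The problem is therefore $(n,\delta)$-solvable.

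*The adversaries.* Let $\nu_v$ be the law of an $N\times V$ array whose column $v$ has exactly $\bar k$ ones in uniformly random positions, all other entries being independent Bernoulli$(w)$. With $\bar k$ corruptions, an adversary can produce $\nu_v$ from $P_v$. Hence $\nu_v\{\widehat\mu=1\}\ge1/2$.

Under $P_0$, the adversary finds the first column with exactly $K$ ones, if there is one, and erases $k$ of them at random. Let $D_v$ be the event that no column before $v$ has exactly $K$ ones. By (7), $\nu_v(D_v)\ge3/4$. Since the columns are independent,

$$\mathrm{err}_k(\widehat\mu)\ge\sum_{v=1}^Vb\,\nu_v\big(D_v\cap\{\widehat\mu=1\}\big)\ge\frac{Vb}4.$$

Now apply (7). ∎

### A.3. Proof of Proposition 4.1

Write $y(S)=\sum_{i\in S}y_i$. For a family $\mathcal F$ of nonempty subsets of $[B]$, the fractional cover number is

$$\tau(\mathcal F)=\min\{y([B]):y\ge0,\ y(S)\ge1\text{ for all }S\in\mathcal F\}.$$

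The next lemma is related to Finner's (1992) inequality, which treats a fixed family of events. Here the family is random.

**Lemma A.1.** *Let $Z_1,\dots,Z_B$ be independent. Let $\mathcal S$ be a family of nonempty subsets of $[B]$, each a union of at most three intervals. For $S\in\mathcal S$, let $A_S$ be an event determined by $Z_S$, with probability at most $e^{-L}$. Then, for $\tau_0>0$ and $u=\log(3B^2)$,*

$$\mathbb P\big\{\tau(\{S:A_S\text{ occurs}\})\ge\tau_0\big\}\le e^{-\tau_0(L-6u)}.$$

*Proof.* Call the event $F$ and its probability $p$. We may assume $p>0$ and $L>6u$. Let $M_i=\mathbb P(F\mid Z_1,\dots,Z_i)$, defined by integrating out the later variables. Put $q_i=M_i/M_{i-1}$, with $q_i=1$ if $M_{i-1}=0$.

For any fixed $Z_1,\dots,Z_{i-1}$, the function $q_i$ integrates to one over $Z_i$. The law $Q=\mathbb P(\cdot\mid F)$ has density $\prod_iq_i$. Put $y_i=\log q_i$, which is finite $Q$-almost surely.

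For any $S\subset[B]$ and any event $A$ determined by $Z_S$,

$$\mathbb E_Q\big[\mathbf 1_Ae^{-y(S)}\big]\le\mathbb E\Big[\mathbf 1_A\prod_{i\notin S}q_i\Big]=\mathbb P(A).$$

For the equality, fix $Z_S$ and integrate out the other variables in decreasing order of index. Markov's inequality now gives, for intervals $I$ and sets $S\in\mathcal S$,

$$Q\{y(I)<-u\}\le e^{-u},\qquad Q\big(A_S\cap\{y(S)<L-3u\}\big)\le e^{-3u}.$$

There are at most $B^2$ intervals and $B^6$ sets $S$, so these events have total probability at most $1/3+1/27$. Fix an outcome in $F$, with all $y_i$ finite, at which none of them occurs.

Let $H_i=y_1+\dots+y_i=\log(M_i/p)$ and $H_i^*=\max_{0\le l\le i}H_l$. The bounds on intervals give $H_i\le H_i^*\le H_i+u$. The weights $y_i^*=H_i^*-H_{i-1}^*$ are nonnegative, sum to at most $\log(1/p)$, and satisfy $y^*(I)\ge y(I)-u$ on every interval.

Each $S\in\mathcal S$ is a disjoint union of at most three intervals. Hence $y^*(S)\ge L-6u$ whenever $A_S$ occurs, so $y^*/(L-6u)$ is a fractional cover. Since the outcome lies in $F$, we get $\tau_0\le\log(1/p)/(L-6u)$. ∎

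We also use the theorem of Stromquist and Woodall (1985): *given $q$ non-atomic probability measures on an interval and $\alpha\in(0,1)$, some union of at most $q$ subintervals has measure $\alpha$ under each of them.* It yields a fractional analogue of the monochromatic matchings of Alon et al. (1986).

**Step 1: $n\le m\le4n$.** Split $[m]$ into $B\le4L+1$ consecutive blocks, each of size at most $g=\lceil n/L\rceil$. Put $\tau_0=m/(n+6g)$. We construct an estimator with

$$\mathrm{err}_0\le\exp\big(-\tau_0(L-6\log(3B^2))\big).\tag{8}$$

If $\tau_0\le1$, then $T$ itself suffices. Otherwise, let $\mathcal S$ consist of the unions of at most three intervals in $[B]$ whose blocks contain at least $n$ observations. Let $T_S$ be $T$ applied to the first $n$ of these. Call a set $Y$ of such values plausible if

$$\tau(\{S\in\mathcal S:T_S\notin Y\})<\tau_0.$$

The set of all values is plausible.

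We claim that any two plausible sets $Y,Y'$ intersect. Take corresponding covers $y,y'$, each of total weight below $\tau_0$. On $[0,B]$, consider the three measures whose densities on the cell $(i-1,i)$ are $y_i$, $y'_i$ and the size of block $i$. By the Stromquist–Woodall theorem, some union of at most three intervals carries a fraction $1/\tau_0$ of each. A zero measure imposes no constraint.

Let $S$ index the cells contained in one of these intervals. At most six further cells meet the union, so $S$ holds at least $m/\tau_0-6g=n$ observations. Thus $S\in\mathcal S$. Since $y(S)<1$ and $y'(S)<1$, we have $T_S\in Y\cap Y'$, proving the claim.

Output $\max\{\min Y:Y\text{ plausible}\}$. As in A.1, this lies in $G_P$ unless $\tau(\{S:T_S\notin G_P\})\ge\tau_0$. Lemma A.1, applied to the blocks, gives (8).

Finally, $\tau_0\ge(m/n)(1-6/L-6/n)$ and $\log(3B^2)=O(\log L)$. Hence

$$\mathrm{err}_0\le\exp\big(-(m/n)L(1-C_0\xi(n,L))\big)$$

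for an absolute constant $C_0$.

**Step 2: general $m$.** Take $C=4C_0$. The proposition is trivial if $C_0\xi>1/2$. Otherwise define

$$n_j=4^jn,\qquad L_0=L,\qquad L_{j+1}=4L_j(1-C_0\xi_j),\qquad \xi_j=\xi(n_j,L_j).$$

The function $\xi$ decreases in both arguments for $L\ge3$. By induction, $L_j\ge2^jL$ and the problem is $(n_j,e^{-L_j})$-solvable. Also,

$$\sum_{j\ge0}\xi_j\le\frac{2\log L+2\log2}{L}+\frac4{3n}\le4\xi.$$

Choose $l$ with $n_l\le m<4n_l$ and apply Step 1 once more. The resulting exponent is at least

$$\frac mnL\prod_{j=0}^l(1-C_0\xi_j)\ge\frac mnL(1-C\xi).\qquad∎$$

### A.4. Proof of Corollary 4.3

We have $t\sim L/n$, so (2) gives $m_{2k}/n\to a:=\max\{1,\rho-\kappa\}<\rho$. Since $k=o(n)$, the $2k$ factors of the binomial ratio in (1) tend uniformly to $\rho/(\rho-a)$. Therefore

$$\frac{\log(1/\Phi(2k))}{L}\to a-\kappa\log\frac{\rho}{\rho-a}.$$

As $\xi\to0$ and $\log(2k+1)=o(L)$, the claim follows from Theorems 3.3 and 4.2 and the bound $\mathcal E\le1$. ∎

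### A.5. Proof of Theorem 4.4

We prove the upper bound for general $h$, with $k=\lfloor\eta N\rfloor$. The variable $W/\binom Nn$ has mean at most $\delta$. Its variance is at most $n^2/N$, because disjoint subsets contribute independent terms and two random $n$-subsets meet with probability at most $n^2/N$.

The threshold in (4), divided by $\binom Nn$, tends to $(1-h\eta)^n/h$. By Chebyshev's inequality, the probability of (4) tends to zero, uniformly over problems, whenever

$$\eta<\frac{1-(h\delta)^{1/n}}h.\tag{9}$$

For the lower bound, let $w=2\Lambda(n,\delta)$. Let $P_\pm$ put mass $w$ at $\pm1$ and the rest at $0$, and set $G_{P_\pm}=\{\pm w\}$. Reading the sign of a nonzero observation, and guessing if there is none, fails with probability $(1-w)^n/2=\delta$.

Flipping the sign of each nonzero observation with probability $1/2$ makes the two sample laws identical. This takes $\mathrm{Bin}(N,w/2)$ changes. If $\eta>w/2$, an adversary who stops when the budget runs out completes the operation with probability $1-o(1)$. Every estimator then has $\mathrm{err}_k\ge1/2-o(1)$. ∎

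### A.6. Proof of Theorem 5.1 and Corollary 5.2

We need a dimension-free Helly-type statement, in the spirit of Adiprasito et al. (2020).

**Lemma A.2.** *Suppose any $h$ members of a family of closed balls $B(c_i,r_i)\subset\mathbb R^D$ intersect, repetitions allowed. Then all the balls $B(c_i,s_hr_i)$ have a common point.*

*Proof.* By compactness we may take the family finite. If some radius is zero, that center lies in every ball. Otherwise let $z$ minimize $\max_i\|z-c_i\|/r_i$, and let $s$ be the minimum. We may assume $s>1$.

For the indices attaining the maximum, write $c_i-z=sr_iu_i$ with $\|u_i\|=1$. Zero is a convex combination of these $u_i$, since otherwise a small move of $z$ would lower the maximum. Draw $h$ indices independently with the weights of this combination. The sum of their unit vectors has expected squared norm $h$, so for some choice its norm is at most $\sqrt h$.

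Let $z+v$ lie in the chosen balls. Then $v\ne0$, and for each chosen $i$,

$$2sr_i\langle v,u_i\rangle\ge\|v\|^2+(s^2-1)r_i^2\ge2\|v\|r_i\sqrt{s^2-1}.$$

Dividing by $2sr_i\|v\|$ and summing gives $\sqrt h\ge h\sqrt{1-s^{-2}}$, that is, $s\le s_h$. ∎

By A.1, the lemma applies to the balls that contain a plausible set. The output is therefore well defined. It is a semialgebraic function of the values $T(\tilde X_S)$, and hence measurable. Unless (4) holds, $G_P$ is one of these balls. Theorem 5.1 follows from (5).

For Corollary 5.2, let $x=(k+1)/\min\{n,L\}$, $h=1+\lceil x^{-1/2}\rceil$ and $N=n+\lceil n/h\rceil+hk$. Then $s_h\to1$ and $N/n\to1$. The bound (5) is at most $h(1+h)^{hk}\delta$, which is $\delta^{1-o(1)}$ because $xh\log(1+h)\to0$. ∎

### A.7. Proof of Theorem 5.3

Let $h=\lceil s^2/(s^2-1)\rceil$. Then $s_h\le s$, so A.6 and (9) give

$$\Lambda_s\ge\frac{1-(h\delta)^{1/n}}h\sim\frac L{hn}.$$

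For the converse, put $r^2=(h-2)/(h-1)$. The choice of $h$ gives $s^2r^2<1$. Fix $D\ge h$ with $1-1/D>s^2r^2$, and let

$$w=\frac{L+h\log D}{hn}.$$

Eventually $Dw\le1$. For $c\in[D]$, let $P_c$ put mass $w$ on $-c$, mass $w$ on each element of $[D]\setminus\{c\}$, and the rest on $0$. Set $G_{P_c}=B(e_c,r)$, where $e_c$ is the $c$th basis vector of $\mathbb R^D$.

Given $n$ clean observations, output $e_c$ if a negative symbol $-c$ appears. Otherwise output the centroid of the $e_j$ over all unseen $j\in[D]$. These include the true $c$. If there are $l\le h-1$ of them, the squared error is $1-1/l\le r^2$. Failure thus requires that $-c$ and some $h-1$ elements of $[D]\setminus\{c\}$ are all unseen. This has probability at most $D^h(1-hw)^n\le\delta$.

If $\eta>w$, the adversary can replace every $-c$ by $c$ with probability $1-o(1)$ as $N\to\infty$. After this replacement the law of the sample does not depend on $c$. Every $z\in\mathbb R^D$ satisfies

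$$\frac1D\sum_{c=1}^D\|z-e_c\|^2\ge1-\frac1D>s^2r^2,$$

so $z$ is unacceptable for at least one $c$. Every estimator therefore fails with probability at least $1/D-o(1)$ under some $P_c$. Hence $\Lambda_s\le w\sim L/(hn)$. ∎

### A.8. Proof of Theorem 6.1(a)

For $0\le K\le2\bar k$, let $T^K$ be the estimator on $m_K$ observations given by Proposition 4.1. Let $\mathcal Y$ be the set of all values $T^K(\tilde X_S)$ with $|S|=m_K$, over all these $K$.

Call $Y\subset\mathcal Y$ plausible if there is a set $R$ of some size $j\le\bar k$ such that, for every $K\in\{j,\dots,j+\bar k\}$,

$$\#\{S:|S|=m_K,\ S\cap R=\emptyset,\ T^K(\tilde X_S)\notin Y\}<\frac12\binom{N-K}{m_K}.$$

If two plausible sets have witnesses of sizes $j$ and $j'$, both satisfy this inequality at $K=j+j'$. They intersect by the counting argument of A.1. So $\widehat\mu=\max\{\min Y:Y\text{ plausible}\}$ lies in $G_P$ whenever $\mathcal Y\cap G_P$ is plausible.

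Under at most $k$ corruptions, take $R$ of size exactly $k$ containing the corrupted indices. Apply Markov's inequality to the clean count for each $K$, as in (5). A union bound gives

$$\mathrm{err}_k(\widehat\mu)\le\sum_{K=k}^{k+\bar k}2\,\Phi(K)\,\delta^{-C\xi N/n}.$$

The claim follows because $\Phi$ is non-decreasing. ∎
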